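\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}
\newcommand{\independent}{\perp\!\!\!\perp}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textbf{\alph*.}}

\title{\Large Distributional treatment effect with additive latent rank invariance and one discrete covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Shin} recovers the distribution of treatment effect from two proxies for a latent rank, each as rich as the rank itself. I show that in the additive version of that model, one discrete covariate can replace both proxies, even though the rank is continuous. Each potential outcome is a smooth increasing function of the rank plus an independent error, and the covariate matters only through the rank. The two functions, the two error distributions and the relation of the covariate to the rank are all unknown. The systematic parts must be nonlinearly related, and must have a lower endpoint where their density behaves like a power. Under explicit rank conditions, three covariate values identify the joint distribution of the potential outcomes in an experiment. Four values do so when treatment is selected on the latent rank and the power is known. Neither number can be lowered in general. With bounded support, infinitely smooth primitives, ordinary smooth errors and a stronger rank condition, a minimum distance estimator converges at rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$.
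\end{abstract}

\noindent\textbf{Keywords}: distributional treatment effect, rank invariance, single proxy, blind deconvolution, changes-in-changes.

\section{Introduction}

An experiment reveals the distribution of each potential outcome, but not how the two are paired within a unit. The share of people harmed by a program, and the dispersion of its gains, depend on that pairing. The classical answer is rank invariance: a unit has the same rank with and without treatment. This leaves no room for luck or measurement error. \citet{Shin} proposes \emph{latent} rank invariance, under which only the systematic parts of the outcomes share a rank. The motivating model is
\begin{equation}\label{eq:model}
Y(1)=\mu_1(U)+\varepsilon^1,\qquad Y(0)=\mu_0(U)+\varepsilon^0 ,
\end{equation}
where $U$ is the latent rank.

The relaxation is expensive in terms of data. Rank invariance needs only two marginal distributions. Shin's argument needs two conditionally independent proxies, each with at least as many support points as $U$, and each complete for $U$ when $U$ is continuous. Few experiments have such a pair. Many have a coarse baseline variable, such as a grade or a self-rated health category. This paper asks whether one such variable is enough.

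I take $\mu_0$ and $\mu_1$ to be smooth and increasing, and the errors to be independent of everything else. The systematic parts have a lower endpoint, near which their density behaves like a power. The errors may have full support, so the endpoint need not be visible in the data. A covariate $X$ with $m$ values is related to outcomes and treatment only through $U$. No function in the model is parametrized. The results are as follows.

\begin{itemize}
\item In an experiment, $m=3$ identifies the joint distribution of $(Y(1),Y(0))$ under explicit curvature and rank conditions. When treatment depends on $U$ in an unknown way, $m=4$ does, provided the power at the endpoint is known (Theorem \ref{thm:id}). The second case also identifies the average treatment effect (ATE) under a continuous unobserved confounder.
\item In an experiment with analytic primitives, the conditions simplify. It is enough that $\mu_1$ is a nonlinear function of $\mu_0$, that the three cell probabilities are linearly independent functions of $U$, and that they never return to their value at the endpoint (Theorem \ref{thm:analytic}).
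\item Three cannot be replaced by two, nor four by three. With a linear link, identification can fail for every $m$ (Theorem \ref{thm:sharp}).
\item In a class with bounded support and infinitely smooth primitives, the distribution of treatment effect is estimable at nearly the parametric rate. This needs ordinary smooth errors and a stronger rank condition (Theorem \ref{thm:rate}).
\end{itemize}

A count suggests the two thresholds. The data consist of $2m$ distributions. The unknowns are $m$ distributions of $\mu_0(U)$, two error distributions and the link from $\mu_0$ to $\mu_1$. Under selection there is also a propensity score. The count balances at $m=3$ and $m=4$. It does not give uniqueness in a nonlinear system of functional equations, and the linear link shows that it can mislead. The proof rests on the fact that convolution does not commute with a nonlinear change of scale. I show that the discrepancy between any two observationally equivalent structures, however far apart, solves a \emph{linear} Volterra system, and that curvature forces the solution to vanish. Thus the common rank, which only labels the latent types in \citet{Shin}, here separates signal from noise.

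The assumptions are not nested with Shin's, whose identification result requires no additivity. The two papers share the untestable assumption that the potential outcomes are independent given $U$.

This paper contributes to the literature on point identification of the joint distribution of potential outcomes. \citet{HSC} study rank invariance and independent gains. \citet{CHH} use factor models with several measurements. \citet{WM} use several experiments with a common transition law, and need at least as many experiments as outcome categories. \citet{Liang} selects a coupling by a rank stickiness criterion. \citet{DS} and \citet{FL} observe that covariates make rank similarity testable. I use the same cross-group restrictions to identify the errors.

The paper also contributes to the measurement error and proximal inference literatures, where the standard results use several rich measurements \citep{HS,MGT}. Existing single-proxy results take the outcome to be a deterministic function of treatment and confounder \citep{PRT,XG}, or restrict the mechanism that generates the proxy \citep{VPW}. The idea that nonlinearity can replace side information is due to \citet{SH}. They observe the two noisy variables jointly, which is impossible for potential outcomes. Unlinked monotone regression works with marginals \citep{CS,RW,BDD}, but its main guarantees assume an error-free regressor and a known error distribution. My first step, equation \eqref{eq:cross}, is the cross relation of multichannel blind deconvolution \citep{XLTK}. That method goes on to assume finite channels without common zeros, and I assume neither. The endpoint analysis follows the usual treatment of Volterra equations with scale-invariant kernels \citep{Vainikko}.

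Section \ref{sec:model} sets up the model, Section \ref{sec:id} gives the identification results, and Section \ref{sec:est} treats estimation. Proofs are in the Appendix.

\section{Model}\label{sec:model}

The econometrician has a random sample of $(Y,D,X)$, where $D\in\{0,1\}$, $X\in\{1,\dots,m\}$ and $Y=DY(1)+(1-D)Y(0)$. A richer covariate can be partitioned into $m$ cells.

\begin{assumption}\label{ass:ind} (independence/exclusion)
Equation \eqref{eq:model} holds, $\varepsilon^0$, $\varepsilon^1$ and $(U,D,X)$ are mutually independent, and $X\independent D\mid U$.
\end{assumption}

Write $p(u)=\big(\Pr\{X=x\mid U=u\}\big)_{x=1}^m$ and $\pi(u)=\Pr\{D=1\mid U=u\}$. Smooth always means infinitely differentiable.

\begin{assumption}\label{ass:rank} (latent rank invariance)
$U$ has density $u^{a-1}\rho(u)$ on $(0,1)$ for some $a>0$. The functions $\rho,\mu_0,\mu_1,p,\pi$ are smooth on $[0,1)$, where $\rho>0$, $\mu_0'>0$, $\mu_1'>0$ and $0<\pi<1$.
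\end{assumption}

I normalize $\mu_d(0)=0$ by moving the intercept into $\varepsilon^d$. Let $V_d=\mu_d(U)$, and call $g=\mu_1\circ\mu_0^{-1}$ the \emph{link}, so that $V_1=g(V_0)$. Assumption \ref{ass:rank} places no restriction at the upper end, and $V_d$ may be unbounded above. It allows $V_0$ to be beta, gamma, shifted Pareto or truncated normal. It does not allow $V_0$ to be normal. The errors need no moments or density.

I consider two designs.
\begin{itemize}
\item \emph{Design E (experiment).} The function $\pi$ is known to be constant, and $a$ is unknown.
\item \emph{Design S (selection on the rank).} The function $\pi$ is unknown, and $a$ is known. The leading case is a uniform rank, with $a=1$.
\end{itemize}
A \emph{structure} is any specification that satisfies Assumptions \ref{ass:ind}--\ref{ass:rank} in the given design. An object is \emph{identified} if it is the same in every structure that generates the observed distribution. Assumptions \ref{ass:basic}--\ref{ass:curv} below restrict only the true structure.

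\begin{example}\label{eg:grade} (an ordered baseline grade)
Suppose that $p_x(u)$ is proportional to $c_xz(u)^x$, where $c_x>0$, and $z>0$ is smooth with $z'\ne0$ on $[0,1)$. This covers the adjacent-category logit and the number of correct answers on a short Rasch test. The econometrician need not know that $p$ has this form.
\end{example}

\begin{example}\label{eg:cic} (repeated cross sections)
Let $d$ index two periods and $X$ index groups, and let \eqref{eq:model} describe untreated outcomes. The distribution of $U$ differs across groups but is stable over time. This is the changes-in-changes model of \citet{AI} with transitory shocks added in each period.
\end{example}

The targets are the distributional treatment effect (DTE) parameters, meaning functionals of the joint distribution of $(Y(1),Y(0))$. The main one is the distribution function $F_\Delta$ of $\Delta=Y(1)-Y(0)$, which gives the share of winners and the quantiles of the effect.

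\section{Identification}\label{sec:id}

\begin{assumption}\label{ass:basic}\leavevmode
\begin{enumerate}
\item (deconvolution) The characteristic function $\varphi_d$ of $\varepsilon^d$ is nonzero on a dense set, for $d=0,1$.
\item (no return) $p(u)\ne p(0)$ for $u\in(0,1)$, and $p(u)$ does not converge to $p(0)$ as $u\to1$.
\end{enumerate}
\end{assumption}

Let $\lambda=\mu_1'/\mu_0'$ be the slope of the link. In design E with $m=3$, let $P(u)=p(u)$. In design S with $m=4$, let $P(u)=[\,p(u),\,p'(u)\,]$. Define
\[
J(u)=\big(\lambda(u)-\lambda(0)\big)\det\big[\,p(0),\,p'(0),\,P(u)\,\big].
\]

\begin{assumption}\label{ass:curv}\leavevmode
\begin{enumerate}
\item (curvature) $\lambda'(0)\neq0$, and $p(0),p'(0),\dots,p^{(m-1)}(0)$ are linearly independent.
\item (rank condition) For every $u\in(0,1)$, the matrix $[\,p(0),P(u)\,]$ has full column rank and $(J(u),J'(u))\ne(0,0)$.
\end{enumerate}
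\end{assumption}

Assumptions \ref{ass:basic}.b and \ref{ass:curv} hold in Example \ref{eg:grade} whenever $g''$ has no zero, since the determinants are then confluent Vandermonde determinants. Convexity is not required in general, and $J$ may change sign any number of times.

\begin{theorem}\label{thm:id}
Let Assumptions \ref{ass:ind}--\ref{ass:curv} hold, with $m=3$ in design E or $m=4$ in design S. Then the link, the two error distributions and the joint distribution of $\big(Y(1),Y(0),D,X\big)$ are identified.
\end{theorem}
\begin{proof} See Appendix \ref{app:id}. \end{proof}

Independence between $\varepsilon^0$ and $\varepsilon^1$ enters only in the last line of the proof. Without it, the argument still identifies the ATE (when it exists), the quantile treatment effects and the distribution of the systematic effect $V_1-V_0$.

Call a structure \emph{analytic} if $\rho,\mu_0,\mu_1,p$ are real analytic on $[0,1)$, including at zero. For analytic experiments, Assumption \ref{ass:curv} reduces to nonlinearity and linear independence.

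\begin{theorem}\label{thm:analytic}
Consider an analytic structure in design E with $m=3$ that satisfies Assumption \ref{ass:basic}. If $g$ is not linear and $p_1,p_2,p_3$ are linearly independent functions, then the objects in Theorem \ref{thm:id} are identified among analytic structures.
\end{theorem}
\begin{proof} See Appendix \ref{app:analytic}. \end{proof}

The next result shows that both nonlinearity and the number of cells matter.

\begin{theorem}\label{thm:sharp}
Let both errors satisfy Assumption \ref{ass:basic}.a and have positive densities with Lipschitz logarithms, as logistic errors do.
\begin{enumerate}
\item In design E, if $g$ is linear and $V_0$ is unbounded, then $F_\Delta$ is not identified, whatever $m$ and $p$ are. If the structure is analytic, this remains true among analytic structures.
\item Let $D$ be randomized, let $X$ be uniform on $\{1,\dots,m\}$, and let $V_0$ given $X=x$ be exponential with rate $x$. Define $g$ by $e^{-v}=(e^{-g(v)}+e^{-2g(v)})/2$. In design E, $F_\Delta$ is identified when $m=3$ and not when $m=2$. In design S, it is identified when $m=4$ and not when $m=3$.
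\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:sharp}. \end{proof}

Part a shows that the lower endpoint does not by itself separate signal from noise. For these errors and unbounded $V_0$, under the other conditions of Theorem \ref{thm:analytic}, $F_\Delta$ is identified among analytic structures \emph{if and only if} the link is nonlinear. Part b shows that the thresholds cannot be lowered even for a strictly convex link and a covariate as regular as in Example \ref{eg:grade}. It does not rule out identification from fewer cells in narrower models.

The results also apply to Example \ref{eg:cic}, where no assumption across potential outcomes is involved.

\begin{corollary}
In Example \ref{eg:cic}, suppose that three never-treated groups, pooled with fixed weights, satisfy the design E conditions of Theorem \ref{thm:id}. Consider a further group that follows the same untreated outcome equation, with the same error distributions, and is treated only in period 1. Its counterfactual untreated distribution in period 1 is identified, whatever its distribution of $U$ on $[0,1)$.
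\end{corollary}
\begin{proof}
The three groups identify $g$ and both error distributions. Deconvolve $\varepsilon^0$ from the new group's period 0 distribution, apply $g$, and convolve with $\varepsilon^1$.
\end{proof}

\section{Implementation}\label{sec:est}

An argument that starts at an unobserved endpoint could be too unstable to be useful. This section shows that it is stable when the support is bounded and the errors are ordinary smooth. The rank is not discretized.

Fix constants $M_0,M_1,\dots$. Let $\Theta$ be the set of structures in the chosen design with the following properties, for $d=0,1$ and all $k$:
\begin{itemize}
\item $U$ is uniform, and $\mu_d,p,\pi$ have $C^k[0,1]$ norms at most $M_k$;
\item $\mu_d'$, $\pi$ and $1-\pi$ are at least $1/M_0$;
\item $\E|\varepsilon^d|^k\le M_k$ and $\sup_t|t\varphi_d(t)|\le M_0$.
\end{itemize}
This set is compact for $C^\infty$ convergence of the functions and weak convergence of the errors. Let $\hat\vartheta$ be a measurable minimizer over $\vartheta\in\Theta$ of
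\[
\max_{d,x}\ \sup_{|t|\le n}\left|\frac1n\sum_{k=1}^ne^{itY_k}\mathbf 1\{D_k=d,X_k=x\}-\E_\vartheta\big[e^{itY}\mathbf 1\{D=d,X=x\}\big]\right|,
\]
and let $\widehat F_\Delta$ be the distribution of treatment effect under $\hat\vartheta$.

\begin{assumption}\label{ass:est}
The true structure lies in $\Theta$ and $J(u)\ne0$ on $(0,1]$. For some $c,\beta>0$, $|\varphi_d(t)|\ge c(1+|t|)^{-\beta}$ for all $t$ and $d=0,1$.
\end{assumption}

\begin{theorem}\label{thm:rate}
Under the conditions of Theorem \ref{thm:id} and Assumption \ref{ass:est}, for every $\epsilon>0$,
\[
\sup_y\big|\widehat F_\Delta(y)-F_\Delta(y)\big|=O_p\big(n^{-1/2+\epsilon}\big).
\]
The same rate holds for $\mu_0$ and $\mu_1$ in the supremum norm, and for each moment of $\Delta$.
\end{theorem}
\begin{proof} See Appendix \ref{app:rate}. \end{proof}

The estimator does not use $\beta$. The rate holds at each fixed structure, and it relies on infinite smoothness to absorb a finite loss of derivatives. I do not provide a limit distribution or a numerical study.

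\section{Conclusion}

Latent rank invariance has identifying content of its own. With additive independent errors and a regular lower endpoint, curvature and rank conditions allow a three-valued covariate to replace two complete proxies. If the power at the endpoint is known, a fourth value allows for selection on the rank.

Three questions remain open. The first is whether finitely many cells suffice when the systematic part has no endpoint. The second is how many cells are needed under selection when the power is unknown. The third is how to conduct inference on $F_\Delta$.

\appendix
\begin{center}\Large APPENDIX\end{center}

\section{Volterra equations}

For $r>-1$, let $\cC^r$ be the set of functions $v^r\chi(v)$ with $\chi$ smooth on an interval $[0,T)$. Call $\chi(0)$ the leading coefficient. Substituting $t=vz$ shows that convolution maps $\cC^r\times\cC^{r'}$ into $\cC^{r+r'+1}$. Let $\cL$ be the formal Laplace transform, which replaces each power $v^r$ in the expansion at zero by $\Gamma(r+1)z^{r+1}$. It turns convolutions into products. A function is \emph{flat} at a point if its Taylor series there is zero. Write $(x)_k=x(x+1)\cdots(x+k-1)$.

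\begin{lemma}\label{lem:V}\leavevmode
\begin{enumerate}
\item If $s\in\cC^r$ has a nonzero leading coefficient, then convolution with $s$ is injective on locally integrable functions on $[0,T)$, and maps $\cC^0$ onto $\cC^{r+1}$.
\item Let $N(v,t)$ be a smooth row vector on $\{v_0\le t\le v\le v_1\}$ that vanishes to order at least $q\ge0$ at $(v_0,v_0)$. Let $r>-1$, let $h$ be continuous, and suppose $\int_{v_0}^v(v-t)^rN(v,t)h(t)\,dt=0$ for all $v$. Then
\[
|N(v,v)h(v)|\le C(v-v_0)^{\max(q-1,0)}\int_{v_0}^v|h| .
\]
\item If $h$ is smooth, flat at $v_0$, and $|h(v)|\le \frac{C}{v-v_0}\int_{v_0}^v|h|$ on $(v_0,v_1]$, then $h=0$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $k>r$.

a. Convolve the equation $s*\kappa=y$ with $v^{k-r-1}$ and differentiate $k+1$ times. The result is a Volterra equation of the second kind with a smooth kernel. Its solution is unique, which gives injectivity. If $y\in\cC^{r+1}$, its right side is smooth, so it has a smooth solution. Integrating back and cancelling $v^{k-r-1}$ by injectivity gives $s*\kappa=y$.

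b. Convolving with $v^{k-r-1}$ gives $\int_{v_0}^v(v-t)^k\bar N(v,t)h(t)\,dt=0$. Here $\bar N(v,t)=\E[N(t+Z(v-t),t)]$ with $Z\sim\mathrm{Beta}(r+1,k-r)$. This kernel is smooth, equals $N$ on the diagonal, and vanishes to order $q$ at the corner. Differentiating $k+1$ times,
\[
k!\,N(v,v)h(v)=-\int_{v_0}^v\partial_v^{k+1}\big[(v-t)^k\bar N(v,t)\big]h(t)\,dt .
\]
The bracket vanishes to order $k+q$ at the corner, which gives the bound.

c. For $l+1>C$, the finite number $\sup|h(v)|/(v-v_0)^l$ is at most $C/(l+1)$ times itself.
\end{proof}

\section{Proofs}

\subsection{Proof for Theorem \ref{thm:id}}\label{app:id}

Tildes denote a second structure with the same observed distribution. Rescale $Y(1)$ in both structures so that $g'(0)=1$. Let $b_d=\mu_d(1-)\le\infty$ and $T_d=\min(b_d,\tilde b_d)$.

\paragraph{Step 1: removing the errors.}
Let $f_d(v)\in\mathbb R^m$ list the joint density of $(V_d,X)$ given $D=d$, and let $s_d$ be the sum of its entries. On $[0,b_d)$ these functions lie in $\cC^{a-1}$, with $v^{1-a}s_d>0$ and $f_d=s_d\cdot p\circ\mu_d^{-1}$. With $\cF$ the Fourier transform, observational equivalence says $\varphi_d\,\cF f_d=\tilde\varphi_d\,\cF\tilde f_d$. Hence $\varphi_d\,(\cF f_d\,\cF\tilde s_d-\cF\tilde f_d\,\cF s_d)=0$. By Assumption \ref{ass:basic}.a,
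\begin{equation}\label{eq:cross}
f_d*\tilde s_d=\tilde f_d*s_d .
\end{equation}

In design E put $\Phi_d(v)=\int_0^vf_d$ and $j_0=a$. In design S put $\Phi_d=f_d$ and $j_0=a-1$. Since $X\independent D\mid U$,
\[
\Phi_0=\omega\cdot\Phi_1\circ g,\qquad\tilde\Phi_0=\tilde\omega\cdot\tilde\Phi_1\circ\tilde g .
\]
The scalar functions $\omega,\tilde\omega$ are smooth and positive, and equal one in design E.

For each $i$, the first $i$ Taylor coefficients of $v^{-j_0}\Phi_1(v)$ span the same space as $p(0),\dots,p^{(i-1)}(0)$. By Assumption \ref{ass:curv}.a the first $m$ form a basis. Denote it by $\mathbf e_j$, $j\in\cJ=\{j_0,\dots,j_0+m-1\}$, and let a subscript $j$ denote a coordinate in this basis. Then $\Phi_{1,j}\in\cC^j$ has leading coefficient one.

\paragraph{Step 2: the two structures have the same power.}
Let $\gamma=\tilde a-a$. By \eqref{eq:cross}, $\cL\tilde\Phi_{d,j}=\cL\Phi_{d,j}\cdot\cL\tilde s_d/\cL s_d$. So $\tilde\Phi_{d,j}$ has leading power $j+\gamma$, and
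\begin{equation}\label{eq:ratio}
\frac{\cL\tilde\Phi_{0,j}}{\cL\tilde\Phi_{1,j}}\Big/\frac{\cL\Phi_{0,j}}{\cL\Phi_{1,j}}
=\frac{\cL\tilde s_0}{\cL s_0}\Big/\frac{\cL\tilde s_1}{\cL s_1}
\end{equation}
does not depend on $j$. Its constant term is $\tilde g'(0)^{j+\gamma}\tilde\omega(0)/\omega(0)$. Therefore $\tilde g'(0)=1$.

In design S, $\gamma=0$ by definition. In design E, let $q\ge1$ be the least integer for which the Taylor coefficients $g_{q+1}$ and $\tilde g_{q+1}$ are not both zero. Put $Q(x)=(x)_{q+1}$. Since $\Phi_{0,j}-\Phi_{1,j}=jg_{q+1}v^{j+q}+\cdots$,
\[
\cL\Phi_{0,j}/\cL\Phi_{1,j}=1+g_{q+1}Q(j)z^q+\cdots,
\]
and similarly with tildes. Thus $\tilde g_{q+1}Q(j+\gamma)-g_{q+1}Q(j)$ is the same for three values of $j$. By Rolle's theorem, $\tilde g_{q+1}Q'(x+\gamma)=g_{q+1}Q'(x)$ at two points with $x>0$ and $x+\gamma>0$. All roots of $Q'$ are real and negative, so $Q'(x+\gamma)/Q'(x)$ is strictly monotone there unless $\gamma=0$. Hence $\gamma=0$.

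\paragraph{Step 3: an exact linear equation.}
Let $c_d>0$ be the ratio of the leading coefficients of $\tilde s_d$ and $s_d$. By Lemma \ref{lem:V}.a there is a smooth $\kappa_d$ on $[0,T_d)$ with $\tilde s_d=c_d(s_d+\kappa_d*s_d)$. Substituting in \eqref{eq:cross} and cancelling $s_d$,
\begin{equation}\label{eq:kappa}
\tilde f_d=c_d(f_d+\kappa_d*f_d)\quad\text{on }(0,T_d).
\end{equation}
Put $\Psi=\Phi_1+\kappa_1*\Phi_1$ and $\omega^*=c_1\tilde\omega/c_0$. In design E the constant term of \eqref{eq:ratio} gives $c_0=c_1$, so $\omega^*=\omega=1$. In both designs,
\[
\Phi_0+\kappa_0*\Phi_0=\omega^*\cdot\Psi\circ\tilde g,\qquad
\Phi_0+\omega\cdot(\kappa_1*\Phi_1)\circ g=\omega\cdot\Psi\circ g .
\]
Define $k_0=\omega(0)\kappa_0$, $k_1=\omega\, g'\cdot\kappa_1\circ g$, $k=(k_0,k_1)^\intercal$, and
\[
A(s,t)=\frac{\omega(s+t)}{\omega(t)}\Phi_1\big(g(s+t)-g(t)\big),\qquad
\sigma(v)=\int_0^1\Psi'\big(g(v)+z(\tilde g(v)-g(v))\big)dz .
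\]
Subtract the two identities and change variables in the second convolution. Whenever $v<T_0$ and $g(v),\tilde g(v)<T_1$,
\begin{equation}\label{eq:main}
\int_0^v\big[k_0(t)A(v-t,0)-k_1(t)A(v-t,t)\big]dt
=\big[(\omega^*-\omega)\,\Psi\circ g+\omega^*(\tilde g-g)\,\sigma\big](v).
\end{equation}
The right side lies in the column space of the $m\times(m-2)$ matrix $\Sigma(v)$, defined as $\sigma(v)$ in design E and $[\Psi(g(v)),\sigma(v)]$ in design S. Also $A_j(s,t)=s^jB_j(s,t)$, where $B_j$ is smooth and $B_j(0,t)=g'(t)^j$.

\paragraph{Step 4: uniqueness near the endpoint.}
By Assumption \ref{ass:curv}.a, $g''(0)\ne0$. Put
\[
h(t)=\begin{pmatrix}k_0(t)-k_1(t)\\-g''(0)\,t\,k_1(t)\end{pmatrix},\qquad
C_j(s,t)=\frac{B_j(s,t)-B_j(s,0)}{g''(0)\,t}.
\]
The function $C_j$ is smooth, with $C_j(0,0)=j$. Divide coordinate $j$ of \eqref{eq:main} by $v^j$. The left side becomes
\begin{equation}\label{eq:scaled}
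v^{-j}\int_0^v(v-t)^j\big(B_j(v-t,0),\,C_j(v-t,t)\big)h(t)\,dt .
\end{equation}
The right side lies in the span of $(v^{1-j}\sigma_j(v))_j$ and, in design S, $(v^{-j}\Psi_j(g(v)))_j$. These vectors are smooth up to $v=0$, where they equal $(j)_j$ and $(1)_j$.

I first show that $h$ is flat at zero. Otherwise $h(t)=t^l(\alpha_1,\alpha_2)^\intercal+O(t^{l+1})$ with $(\alpha_1,\alpha_2)\neq0$. After division by $v^{l+1}$, \eqref{eq:scaled} converges to $l!\,(\alpha_1+\alpha_2j)/(j+1)_{l+1}$. This vector must lie in the limiting span.

In design E this says $\alpha_1+\alpha_2j=\xi\,(j)_{l+2}$ at three positive points, for some $\xi$. Strict convexity gives $\xi=0$, so $\alpha_1=\alpha_2=0$. In design S it says
\[
\alpha_1+\alpha_2j=\xi_1(j+1)_{l+1}+\xi_2(j+1)_{l+2},\qquad j\in\cJ .
\]
If $l=0$, then $\alpha_2=0$ by the definition of $h$, and comparing the two polynomials gives $\xi_2=\xi_1=\alpha_1=0$. If $l\ge1$, take second differences in $j$ and divide by $(l+1)(j+3)_{l-1}$. This gives
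\[
\xi_1l+\xi_2(l+2)(j+l+2)=0\qquad\text{for }j=j_0,\ j_0+1,
\]
so again all coefficients vanish. Each case is a contradiction, and $h$ is flat.

The last $m-2$ coordinates of the scaled spanning vectors form an invertible matrix on some interval $[0,v_1]$. For $r\in\{j_0,j_0+1\}$ there is therefore a smooth row vector $\ell^r(v)$ that annihilates them and has $\ell^r_j=\mathbf 1\{j=r\}$ for $j\in\{j_0,j_0+1\}$. Apply it to \eqref{eq:scaled}. With $\bar\jmath=\max\cJ$,
\begin{equation}\label{eq:T}
(\cT h)_r(v):=v^{-\bar\jmath}\int_0^v(v-t)^rN_r(v,t)h(t)\,dt=0,
\end{equation}
where
\[
N_r(v,t)=\sum_{j\ge r}\ell^r_j(v)\,v^{\bar\jmath-j}(v-t)^{j-r}\big(B_j(v-t,0),\,C_j(v-t,t)\big).
\]
The kernel $N_r$ is smooth and vanishes to order $\bar\jmath-r\ge1$ at the origin. On the diagonal, $N_r(v,v)=v^{\bar\jmath-r}(1,C_r(0,v))$. At $v=0$ the two rows $(1,C_r(0,v))$ are $(1,j_0)$ and $(1,j_0+1)$, which are independent. Lemma \ref{lem:V}.b gives $|h(v)|\le Cv^{-1}\int_0^v|h|$ near zero. By Lemma \ref{lem:V}.c, $h=0$ near zero, and hence $k=0$ there. As $\Sigma(v)$ has full column rank for small $v>0$, \eqref{eq:main} also gives $\tilde g=g$ there.

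\paragraph{Step 5: continuation.}
Let $v^*>0$ be the supremum of the points $v<T_0$ such that $\tilde g=g$ and $k=0$ on $[0,v]$. Suppose $v^*<T_0$. Then $g(v^*)=\tilde g(v^*)<T_1$, so \eqref{eq:main} holds near $v^*$, with the integral starting at $v^*$.

The functions $k$ and $\tilde g-g$ are flat at $v^*$, and $\Psi-\Phi_1$ is flat at $g(v^*)$. So, up to a flat function, $\Sigma(v)$ equals $P(\mu_0^{-1}(v))$ times a smooth invertible matrix. Recall that $\mathbf e_{j_0}$ is proportional to $p(0)$. By Assumption \ref{ass:curv}.b, near $v^*$ there is a smooth row vector that annihilates $\Sigma(v)$ and maps $\mathbf e_{j_0}$ to one. A second annihilator is $x\mapsto\det[\mathbf e_{j_0},x,\Sigma(v)]$. It maps $\mathbf e_{j_0}$ to zero. Let $\theta(v)$ be its value at $\mathbf e_{j_0+1}$.

Apply both annihilators to \eqref{eq:main}, and use Lemma \ref{lem:V}.b with $q=0$ and $r=j_0,j_0+1$:
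\begin{equation}\label{eq:interior}
\left|\begin{pmatrix}1&-g'(v)^{j_0}\\\theta(v)&-\theta(v)g'(v)^{j_0+1}\end{pmatrix}k(v)\right|\le C\int_{v^*}^v|k| .
\end{equation}
The determinant is $\theta\,(g')^{j_0}(1-g')$. Up to a flat function, it is a smooth nonvanishing multiple of $J\circ\mu_0^{-1}$. It therefore has at most a simple zero at $v^*$, and $|k(v)|\le C(v-v^*)^{-1}\int_{v^*}^v|k|$. By Lemma \ref{lem:V}.c, $k=0$ slightly beyond $v^*$. Then $\tilde g=g$ there by \eqref{eq:main}. This contradicts the definition of $v^*$, so $v^*=T_0$.

\paragraph{Step 6: the upper end.}
Suppose $b_0\neq\tilde b_0$. The vector $R=\tilde f_0-c_0f_0$ vanishes below $T_0$, and the sum $\bar R$ of its entries has a nonzero right limit at $T_0$. By \eqref{eq:cross}, $R*s_0=f_0*\bar R$. Evaluate this at $T_0+t$, divide by $\int_0^ts_0$, and let $t\downarrow0$. We obtain
\[
R(T_0+)/\bar R(T_0+)=p(0).
\]
If $\tilde b_0<b_0$, the left side is $p(\mu_0^{-1}(T_0))$. If $b_0<\tilde b_0$, continuity of $\tilde f_0/\tilde s_0$ shows that it is $\lim_{u\to1}p(u)$. Both contradict Assumption \ref{ass:basic}.b.

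Hence $b_0=\tilde b_0$, $\tilde g=g$, $b_1=\tilde b_1$, and $\tilde f_d=c_df_d$ everywhere. Total mass gives $c_d=1$. Thus the distribution of $(V_0,V_1,D,X)$ is identified. The function $\cF s_d$ is the continuous boundary value of a nonzero holomorphic function on a half-plane. By Schwarz reflection it vanishes on no interval, so $\tilde\varphi_d=\varphi_d$. Assumption \ref{ass:ind} now determines the distribution of $(Y(1),Y(0),D,X)$. \qed

\subsection{Proof for Theorem \ref{thm:analytic}}\label{app:analytic}

By analyticity and linear independence, the Taylor coefficients of $v^{-a}\Phi_1$ span $\mathbb R^3$. As a basis, take each coefficient that is not in the span of its predecessors. Let $\cJ$ be the set of the three corresponding exponents in $\Phi_1$. Again $\Phi_{1,j}\in\cC^j$ has leading coefficient one. Also $g(v)=v+g_{q+1}v^{q+1}+\cdots$ with $g_{q+1}\ne0$ for some $q\geq1$. Steps 2 and 3 used nothing more, so \eqref{eq:kappa} and \eqref{eq:main} hold.

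Write the left side of \eqref{eq:main} as $I-I'$, where
\[
I=\int_0^v(k_0-k_1)(t)A(v-t,0)\,dt,\qquad I'=\int_0^vk_1(t)\big[A(v-t,t)-A(v-t,0)\big]dt .
\]
If $k_0-k_1$ has leading term $\alpha_1t^{\nu-1}$, then $v^{-j}I_j$ has leading term $\alpha_1\Gamma(\nu)v^\nu/(j+1)_\nu$. For $I'$, the mean value theorem gives
\[
A_j(s,t)-A_j(s,0)=jg_{q+1}s^{j-1}\big[(s+t)^{q+1}-t^{q+1}-s^{q+1}\big]+O\big(s^j(s+t)^{q+1}\big).
\]
If $k_1$ has leading term $\alpha_2t^{l-1}$, three beta integrals give
\[
v^{-j}I'_j=\alpha_2g_{q+1}\frac{\Gamma(l)H(j)-\Gamma(l+q+1)}{(j+1)_{l+q}}\,v^{l+q}+O(v^{l+q+1}),
\]
where
\[
H(x)=(x+l)_{q+1}-(x)_{q+1}=(q+1)\sum_{i=1}^l(x+i)_q .
\]

Suppose $k$ is not flat. Let $\nu$ now be the smaller of the two powers of $v$ above, counting a flat term as having infinite power. Put $Q(x)=(x)_{\nu+1}$. As in Step 4, the coefficient of $v^\nu$ is a multiple of $(j)_j$. Hence
\[
\xi_1+\xi_2H(j)=\xi_3Q(j),\qquad j\in\cJ,
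\]
where $(\xi_1,\xi_2)\ne0$, and the term in $H$ is present only if $\nu=l+q$.

The case $\xi_2=0$ is impossible because $Q$ is strictly increasing on $(0,\infty)$. If $\xi_2\neq0$, Rolle's theorem shows that $H'/Q'$ takes the same value at two positive points. But each $H_i(x)=(x+i)_q$ divides $Q$, and the quotient $R_i$ is nonconstant with nonnegative coefficients. Moreover $H_i/H_i'=1/\sum_{r=i}^{i+q-1}(x+r)^{-1}$ is positive and increasing. So
\[
Q'/H_i'=R_i+R_i'\,H_i/H_i'
\]
is positive and strictly increasing. Then $H'/Q'$ is strictly decreasing, a contradiction.

Thus $k$ is flat at zero. By \eqref{eq:main} and \eqref{eq:kappa}, so are $\tilde g-g$ and $v^{1-a}(\tilde f_d-c_df_d)$. These functions are analytic, so they vanish on $[0,T_0)$ and $[0,T_d)$ respectively. Step 6 completes the proof. \qed

\subsection{Proof for Theorem \ref{thm:sharp}}\label{app:sharp}

Both parts use the same construction. Let $L$ be a Lipschitz constant for the logarithms of the error densities $G_0,G_1$. Suppose that $K_d=c_d(\delta_0+\kappa_d)$ are signed measures of mass one on $[0,\infty)$, with $\kappa_d$ smooth and $\|\kappa_d\|:=\int|\kappa_d(t)|e^{Lt}dt<1/2$. Suppose also that the vectors $\tilde f_d=K_d*f_d$ are nonnegative with positive sums, and that
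\begin{equation}\label{eq:valid}
\tilde f_0=w\cdot\tilde f_1\circ\tilde g
\end{equation}
for a smooth $w>0$ and an increasing diffeomorphism $\tilde g$ of $[0,\infty)$. With $U=V_0/(1+V_0)$ and the true $\Pr\{D=1\}$, these objects define a distribution of $(U,D,X)$ as in Assumptions \ref{ass:ind}--\ref{ass:rank}. It has the same power $a$, and treatment is randomized if $w=\tilde g'$.

Since $|\kappa_d^{*i}*G_d|\le\|\kappa_d\|^iG_d$, the series $\tilde G_d=c_d^{-1}\sum_{i\ge0}(-\kappa_d)^{*i}*G_d$ is a probability density. It satisfies $K_d*\tilde G_d=G_d$. With these errors, the new structure is observationally equivalent to the true one.

Let $\tau$ and $\tilde\tau$ be the two distributions of $V_1-V_0$, and let $\check K_0$ be the reflection of $K_0$. If the structures had the same $F_\Delta$, cancelling characteristic functions would give
\begin{equation}\label{eq:tau}
\tilde\tau=\tau*K_1*\check K_0 .
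\end{equation}

\paragraph{Part a.}
Let $K_0$ be a mixture of $\delta_0$ and an exponential distribution with a large rate and a small weight. Let $K_1$ be its image under the linear map $g$. Then \eqref{eq:valid} holds with $\tilde g=g$ and $w=g'$, and analyticity is preserved. The support of $\tilde\tau$ lies in a half-line. The right side of \eqref{eq:tau} is a convolution of probability measures whose support is unbounded in both directions. So \eqref{eq:tau} fails.

\paragraph{Part b.}
Put $z(y)=(e^{-y}+e^{-2y})/2$. Then $g'=(-z/z')\circ g$, so $2/3\le g'<1$ and $g''>0$. Also $p_x$ is proportional to $xe^{-xv}$, as in Example \ref{eg:grade}. Theorem \ref{thm:id} gives the two positive claims.

For the negative claims, note that $f_{1,x}=-(z^x)'/m$ is annihilated on $(0,\infty)$ by the operator $\mathcal D=\partial\prod_{i=1}^{2m}(\partial+i)$. Take a nonzero smooth $\chi$ with compact support in $(1,2)$. Set $\kappa_1=\epsilon\mathcal D\chi$ and $c_1=1$. Then $\int\kappa_1=0$, and $\kappa_1\neq0$ for $\epsilon>0$. Integration by parts shows that $\tilde f_1=f_1$ outside $(1,2)$. For small $\epsilon$, $\tilde f_1$ is positive.

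\emph{Design E, $m=2$.} Let $Q_x(y)=m\int_y^\infty\tilde f_{1,x}$. At each $y>0$, solve for $(b,\zeta)$ in
\[
Q_x+b\,Q_x'/x=\zeta,\qquad x=1,2 .
\]

\emph{Design S, $m=3$.} Let $Q_x=\tilde f_{1,x}/x$. At each $y>0$, solve for $(\alpha,b,\zeta)$ in
\[
(\alpha+x)Q_x+b\,Q_x'=\zeta,\qquad x=1,2,3 .
\]

At $\epsilon=0$ the determinants are nonvanishing multiples of $1-z$ and $(1-z)^2$, and the solution is $b=-z/z'$, $\zeta=0$, $\alpha=b'$. For small $\epsilon$ the solution is therefore smooth, unchanged outside $(1,2)$, and changed by $O(\epsilon)$ in $C^1$ inside. In particular $1/2<b<1$.

Define $\tilde g$ by $\tilde g'=b\circ\tilde g$ and $\tilde g(0)=0$. In design E let $w^*=\tilde g'$. In design S let $(\log w^*)'=\alpha\circ\tilde g$ and $w^*(0)=g'(0)$. Put $f^*=w^*\cdot\tilde f_1\circ\tilde g$. The linear systems give
\[
f^*_x+(f^*_x)'/x=\kappa_0/m,\qquad f_x^*(0)=x/m,
\]
where $\kappa_0=-(\zeta\circ\tilde g)'$ in design E and $\kappa_0=mw^*\cdot\zeta\circ\tilde g$ in design S. Since $f_{0,x}(v)=xe^{-xv}/m$, the solution is $f^*=f_0+\kappa_0*f_0$. The function $\kappa_0$ is $O(\epsilon)$ and supported in a fixed compact set. Take $c_0=(1+\int\kappa_0)^{-1}$, which equals one in design E. Then \eqref{eq:valid} holds with $w=c_0w^*$.

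Since $g'<1$ and $\tilde g'<1$, the supports of $\tau$ and $\tilde\tau$ both have maximum zero. So does that of $\check K_0$, whereas that of $K_1$ has a positive maximum. For nonzero finite signed measures with supports bounded above, the maxima of the supports add under convolution \citep{Titchmarsh}. So \eqref{eq:tau} fails. \qed

\subsection{Proof for Theorem \ref{thm:rate}}\label{app:rate}

Apply Hoeffding's inequality on a grid of mesh $1/n$, and use $\E|Y|<\infty$ between grid points. The empirical transforms are then within $O_p(\sqrt{\log n/n})$ of the true ones on $[-n,n]$. Hence, with probability tending to one, the transforms of $\hat\vartheta$ are within $\delta_n=n^{-1/2}\log n$ of the true ones there. It suffices to consider an arbitrary deterministic sequence in $\Theta$ with this property, denoted by tildes. By compactness and Theorem \ref{thm:id}, it converges to the true structure.

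Call a sequence of numbers \emph{small} if it is $O(n^{-1/2+\epsilon})$ for every $\epsilon>0$, and write $\eta$ for any such sequence. Call a sequence of functions on intervals small if each $C^k$ norm is small. Interval lengths below are bounded away from zero and infinity. By interpolation, a sequence that is bounded in every $C^k$ and has a small supremum norm is small. I use the notation of Appendix \ref{app:id}, where now all $j\in\cJ$ are integers. The rescaling of $Y(1)$ is undone before Step 4.

\paragraph{Step 1: the approximate equation.}
Let $W_d=f_d*\tilde s_d-\tilde f_d*s_d$. The derivation of \eqref{eq:cross} gives $|\cF W_d(t)|\le C\delta_n(1+|t|)^\beta$ for $|t|\le n$, and $\cF W_d$ is bounded everywhere. On $[0,T_d]$, $W_d$ is bounded in every $C^k$. At any point of this interval, average $W_d$ against a smooth compactly supported kernel of order $l$ and bandwidth $n^{-\epsilon}$, one-sided towards the midpoint. The bias is $O(n^{-l\epsilon})$. By Parseval's identity the average is $O(\delta_nn^{(\beta+1)\epsilon})$. As $l$ and $\epsilon$ are arbitrary, $W_d$ is small on $[0,T_d]$.

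Define $c_d$ and $\kappa_d$ from $s_d$ and $\tilde s_d$ as before. Then $c_d\to1$, and $\kappa_d\to0$ in every $C^k$. The difference between the two sides of \eqref{eq:kappa}, convolved with $s_d$, equals $-W_d$. One differentiation gives an equation of the second kind, so this difference is small. Hence \eqref{eq:main} holds up to a small error on
\[
[0,\bar v]=\{v\le T_0:\ g(v)\le T_1,\ \tilde g(v)\le T_1\}.
\]
Coordinate $j$ of the error is $O(v^j)$, because all other terms are. Its leading coefficient shows that $\omega^*(0)\tilde g'(0)^j-\omega(0)$ is small for all $j\in\cJ$. In design E it follows that the constant $\omega^*-\omega$ is small, and I absorb its term into the error.

\paragraph{Step 2: stability of the Volterra system.}
On a fixed interval $[0,v_1]$, the kernels in \eqref{eq:T} converge in $C^\infty$, and $\cT h$ is small. The operator $\cT$ maps $t^l(\alpha_1,\alpha_2)^\intercal$ to $v^{l+1}$ times a smooth function. By Step 4 of Appendix \ref{app:id}, the map from $(\alpha_1,\alpha_2)$ to the leading coefficient has an injective limit. For $l=0$ it is restricted to $\alpha_2=0$. By induction, each Taylor coefficient of $h$ at zero is small.

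Let $h^*$ be $h$ minus its Taylor polynomial of degree $l-1$. Then $\cT h^*$ is small and vanishes to order $l+1$ at zero. Differentiating $v^{\bar\jmath}(\cT h^*)_r$ exactly $r+1$ times, as in Lemma \ref{lem:V}.b, gives
\[
|h^*(v)|\le\frac Cv\int_0^v|h^*|+\eta v^l ,
\]
where $C$ depends on neither $l$ nor $n$. For $l+1\ge2C$ this yields $|h^*(v)|\le2\eta v^l$. So $h$ is small on $[0,v_1]$, and hence so is $k$.

On $[v_1,\bar v]$, $J\circ\mu_0^{-1}$ is bounded away from zero. For large $n$, the matrix in \eqref{eq:interior} is therefore uniformly invertible there. The same differentiation gives $|k(v)|\le C\int_0^v|k|+\eta$. By Gronwall's inequality $k$ is small on $[0,\bar v]$. Then $\tilde g-g$ is small by \eqref{eq:main}, using the scaled form near zero. One of the constraints defining $\bar v$ binds, and $g',\tilde g'$ are bounded away from zero. Hence $T_0-\bar v$ and $T_1-g(\bar v)$ are small. Thus the $L^1[0,T_d]$ norm of $\tilde f_d-c_df_d$ is small.

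\paragraph{Step 3: the upper endpoints.}
For fixed $t$, the part of $\tilde f_d-c_df_d$ beyond $T_d$ has Fourier transform $(\tilde b_d-b_d)\big(e^{itb_d}f_d(b_d)+o(1)\big)$. Therefore
\[
\cF W_d(t)=(\tilde b_d-b_d)\,e^{itb_d}s_d(b_d)\big(\cF f_d(t)-p(1)\cF s_d(t)+o(1)\big)+O(\eta).
\]
Since $p$ is not constant, $\cF f_d(t)\neq p(1)\cF s_d(t)$ for some $t$. So $\tilde b_d-b_d$ is small. It follows that $c_d-1$ and $\|\tilde f_d-f_d\|_{L^1}$ are small. With the bound on $\tilde g-g$, the distribution functions of $V_d$ in the two structures differ by at most $\eta$. Their quantile functions $\mu_d,\tilde\mu_d$ are uniformly Lipschitz, so $\sup|\tilde\mu_d-\mu_d|$ is small.

\paragraph{Step 4: the errors and the effect distribution.}
We now have $|(\tilde\varphi_d-\varphi_d)\cF f_d|\le\eta$ on $[-n,n]$. By the moment bounds, this product is bounded in every $C^k$, so it is small on any fixed compact interval. There the entire function $\cF s_d$ has finitely many zeros, and dividing by it costs finitely many derivatives. So $\tilde\varphi_d-\varphi_d$ is small on compact intervals. With Step 3, this proves the claim about moments.

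Since $J(1)\ne0$, the vectors $p(0)$ and $p(1)$ are linearly independent. Integration by parts then gives $|\cF f_d(t)|\ge c/|t|$ for large $|t|$. Hence $|\tilde\varphi_d(t)-\varphi_d(t)|\le\eta|t|$ on $[-n,n]$. By Step 3, the two characteristic functions of $V_1-V_0$ also differ by at most $\eta|t|$.

The characteristic function of $\Delta$ is the product of that of $V_1-V_0$, $\varphi_1$ and $\overline{\varphi_0}$. In a telescoping difference, each term retains an error factor bounded by $\min(1,M_0/|t|)$. The two characteristic functions of $\Delta$ thus differ by at most $C\eta\min(|t|,1)$ on $[-n,n]$, and by at most $2M_0^2/t^2$ outside. Fourier inversion gives
\[
\sup_y|\tilde F_\Delta(y)-F_\Delta(y)|\le C\eta\log n+Cn^{-2},
\]
which is small. \qed

\end{document}
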